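# Monodromy of linear complementarity problems and their solvability by cascades of pleats

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-smooth bifurcations can be designed by feeding the solution of one small linear complementarity problem into another. We ask which problems can be solved in this way, by a feedback-free cascade of copies of the planar problem that generates the non-smooth pleat. For a matrix with no vanishing minor, we prove that such a cascade exists exactly when the degree is odd and certain monodromy groups, read off from the complementary cones, are trivial. A second criterion, in terms of words, covers all matrices. For $3\times3$ matrices of odd degree with no vanishing minor, the test reduces to six inequalities. In particular, no cascade of two-way winner-take-all problems solves the three-way one.

## 1. Introduction

A classical way to understand an equation is to ask whether a chain of simpler equations solves it. For algebraic functions the simple equations are radicals, and the monodromy group decides the matter (see Khovanskii, 2019).

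Linear complementarity problems (LCPs) are a standard model for piecewise linear (PL) equations (Eaves and Lemke, 1981; Cottle et al., 2009). Castaños et al. (2019) introduced a topological equivalence for them, developed further by Miranda-Villatoro et al. (2021), and proposed building complicated LCPs by interconnecting simple ones. Their basic block is the *non-smooth pleat*, generated by
$$\Pi=\begin{bmatrix}1&2\\2&1\end{bmatrix}.$$
They obtain a pitchfork by driving it with another LCP, without feedback.

With feedback, every LCP is trivially an interconnection of scalar ones. This paper asks what is possible without it: *which LCPs can be solved by a cascade of pleats?* If solutions are unique, the max–min representation of PL functions (Ovchinnikov, 2002) provides a cascade. To our knowledge, the multivalued case has not been considered.

We give a necessary and sufficient condition for every square matrix (Theorem 14). When no minor vanishes, it becomes a finite test: odd degree and trivial monodromy (Theorem 15). For such matrices of size three, the test is explicit (Theorem 17). The role of the quintic is played by a positive symmetric $3\times3$ matrix of degree one (Example 18).

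The closest earlier results come from topology.

- Hoehn and Oversteegen (2016) unfold suitable separators of $G\times[0,1]$, for a graph $G$, by sequences of *simple folds*. These are pleats without cusp points. Proposition 11 is an exact unfolding theorem over polyhedra of any dimension, with cusp points allowed.
- Permutations of distinct preimages are known to obstruct lifting a map to an embedding in codimension one. Their absence does not suffice for that problem; see Gorelov (2024), who also discusses earlier work of Poénaru. For our problem the corresponding condition turns out to be sufficient.
- Extending a Mal'tsev operation to words of odd length is an idea of Sipacheva (1991). The correction step in Lemmas 10 and 12 is modeled on the standard filling of horns in simplicial groups.

Section 2 defines cascades and their geometric counterpart. Section 3 derives the obstruction, constructs cascades when it vanishes, and treats dimension three. Section 4 lists some open questions.

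## 2. Preliminaries

### 2.1 Linear complementarity problems

The LCP $(M,q)$ asks for $z,w\in\mathbb R^n_+$ with $w=Mz+q$ and $w^\top z=0$. With $x=w-z$ and $x^\pm=\max(\pm x,0)$, it reads
$$f_M(x):=x^+-Mx^-=q .$$
We write $S(q)=f_M^{-1}(q)$. For $\alpha\subseteq\{1,\dots,n\}$, the *complementary cone* $K_\alpha$ is generated by the columns $-M_{\cdot j}$, $j\in\alpha$, and $I_{\cdot j}$, $j\notin\alpha$. It is the image of an orthant under $f_M$.

Suppose that $M$ is *non-degenerate*, that is, all its principal minors are nonzero. Each $q\in K_\alpha$ then has exactly one solution $x_\alpha(q)$ in that orthant, and $x_\alpha$ is linear. Put $\epsilon_\alpha=\operatorname{sgn}\det M_{\alpha\alpha}$, with $\epsilon_\emptyset=1$.

Two index sets $\alpha,\alpha'$ are *neighbors* if they differ in one index. Their cones share a facet. They lie on opposite sides of it if $\epsilon_\alpha=\epsilon_{\alpha'}$. Otherwise they lie on the same side, and the facet is a *fold*. The *degree*
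$$\deg M=\sum_{\alpha:\,q\in K_\alpha}\epsilon_\alpha$$
is the same for all $q$ lying on no facet (Cottle et al., 2009, Section 6.1).

We call $M$ *generic* if all its minors are nonzero. Any $n$ columns of $[\,I\ \ {-M}\,]$ are then independent, so distinct facets span distinct hyperplanes.

### 2.2 Cascades of pleats

**Definition 1.** A *cascade of pleats* with input $q\in\mathbb R^n$ is a sequence of LCPs $(\Pi,q_j)$, $j=1,\dots,m$, in which $q_j$ is a linear function of $q$ and of the earlier solutions $z_1,\dots,z_{j-1}$. Its *output* is a linear function of $(q,z_1,\dots,z_m)$. A *run* is a choice of one solution at every stage. The matrix $M$ is *solvable by pleats* if, for some cascade and every $q$, the output of every run lies in $S(q)$.

**Example 2.** Write the input of a pleat as $-(u+2v,\ 2u+v)$. If $u,v\ge0$, its solutions are
$$z^1=(0,\,2u+v),\qquad z^2=(u,v),\qquad z^3=(u+2v,\,0).$$
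If $\min(u,v)\le0$, put $z^0=((u+2v)^+,0)$ for $u\le v$, and $z^0=(0,(2u+v)^+)$ for $v\le u$. This is the only solution when $\min(u,v)<0$. The four branches meet only as follows:
$$z^1=z^2,\ z^0=z^3\ \text{ if } u=0\le v;\qquad z^2=z^3,\ z^0=z^1\ \text{ if } v=0\le u. \tag{1}$$
In particular, runs always exist. The input $(t,0)$ has the unique solution $(t^-,0)$, so pleats compute maxima and minima.

The triple $(z^1,z^2,z^3)$ extends to a continuous PL triple $(\zeta^1,\zeta^2,\zeta^3)$ on the whole plane, given by
$$\big((0,v^+),(0,v^+),z^0\big)\ \text{ if } u\le\min(v,0),\qquad \big(z^0,(u^+,0),(u^+,0)\big)\ \text{ if } v\le\min(u,0).$$

### 2.3 Towers

Polyhedra are compact and PL maps are continuous. We use three standard facts (Rourke and Sanderson, 1972). PL functions extend from subpolyhedra. Every subpolyhedron $A$ is the zero set of a PL function $\delta_A\ge0$. A map whose graph is a polyhedron is PL.

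**Definition 3.** Given PL functions $u,v$ on a polyhedron $X$, a *pleat over $X$* is the polyhedron of pairs $(x,z)$ such that $z$ solves the pleat with parameters $u(x),v(x)$, together with its projection to $X$. A *tower* is a finite composition of such projections. A PL map $p:Z\to X$ is *resolvable* if there are a tower $\pi:E\to X$ and a PL map $s:E\to Z$ with $p\circ s=\pi$.

Pullbacks of towers are towers. Hence pullbacks and compositions of resolvable maps are resolvable. Also, $p$ is resolvable whenever some $p\circ g$ is.

**Lemma 4.** *Let $X=X_0\cup X_1$ be a union of subpolyhedra. Let $u,v\ge0$ be PL functions on $X_1$ with $\min(u,v)=0$ on $X_0\cap X_1$. Then some pleat over $X$ consists of a copy of $X_0$ (sheet 0) and three copies of $X_1$ (sheets 1, 2, 3), glued according to (1).*

*Proof.* Extend $u,v$ to $X$. On $X_0$, subtract $\min(u,v)+\delta_{X_1}$ from both. This changes nothing on $X_1$ and makes $\min(u,v)<0$ elsewhere. Now apply Example 2. ∎

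Let $\Sigma=\{q\in\mathbb R^n:\|q\|_\infty=1\}$.

**Lemma 5.** *If $\pi:E\to\Sigma$ is resolvable and $s:E\to\mathbb R^n$ is PL with $f_M\circ s=\pi$, then $M$ is solvable by pleats.*

*Proof.* We may assume that $\pi$ is a tower. Its stages lie in the spaces $\Sigma\times\mathbb R^{2j}$. Extend each parameter function, and $s$, by positive homogeneity to the cone over its stage, and then to a positively homogeneous PL function on $\mathbb R^{n+2j}$.

A PL function on a Euclidean space is a maximum of minima of its affine pieces (Ovchinnikov, 2002), and here the pieces are linear. So these extensions are computed by pleats with unique solutions. Insert those pleats between the stages of the tower. Since pleats are positively homogeneous, the runs of the resulting cascade correspond to the nonnegative multiples of points of $E$. ∎

## 3. Main results

### 3.1 Words and monodromy

A *cancellation* deletes two equal adjacent entries from a list.

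**Definition 6.** A *solution word* for $M$ consists of an odd number of continuous maps $s_1,\dots,s_L:\mathbb R^n\to\mathbb R^n$ such that, for every $q$, some sequence of cancellations turns $(s_1(q),\dots,s_L(q))$ into a list of elements of $S(q)$.

**Proposition 7.** *A matrix that is solvable by pleats has a PL solution word.*

*Proof.* We define lists $\Lambda_j(q,z_1,\dots,z_j)$ of length $3^{m-j}$, for arbitrary arguments. The list $\Lambda_m$ has the output as its only entry. The list $\Lambda_{j-1}$ is the concatenation of $\Lambda_j(\cdot,\zeta^1)$, the reverse of $\Lambda_j(\cdot,\zeta^2)$, and $\Lambda_j(\cdot,\zeta^3)$, with the $\zeta^i$ evaluated at $q_j$.

Either all three $\zeta^i$ solve the $j$-th pleat, or two consecutive ones are equal and the remaining one is a solution. In the second case two of the three sublists cancel completely. By downward induction, if $z_1,\dots,z_j$ begins a run, then $\Lambda_j$ cancels to a list of outputs of runs. Thus $\Lambda_0$ is a solution word. ∎

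If the interconnections and the output are arbitrary continuous maps, the same proof gives a continuous solution word.

Now let $M$ be non-degenerate. For a family $T$ of index sets, put $R_T=\bigcap_{\alpha\in T}\operatorname{int}K_\alpha$, with $R_\emptyset=\mathbb R^n$. This set is open and convex.

**Definition 8.** A *configuration* is a family $T$ with $R_T\neq\emptyset$. A *move* replaces some $\alpha\in T$ by a neighbor $\alpha'$, provided that their common facet meets $R_{T\setminus\{\alpha\}}$. The *monodromy group* of $T$ consists of the permutations of $T$ induced by sequences of moves from $T$ to itself. We say that $M$ has *trivial monodromy* if all these groups are trivial.

A move produces a configuration of the same size and is reversible. Geometrically, $q$ travels to a facet, one solution passes into a neighboring orthant, and the solutions indexed by $T$ remain distinct throughout. Only finitely many linear feasibility problems are involved.

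**Proposition 9.** *If a non-degenerate matrix $M$ has a solution word, then $\deg M=\pm1$ and $M$ has trivial monodromy.*

*Proof.* We use the multilinear Magnus coefficients of the word. For distinct points $x_1,\dots,x_r$, put
$$c_q(x_1,\dots,x_r)=\sum(-1)^{(j_1-1)+\dots+(j_r-1)},$$
where the sum runs over all $j_1<\dots<j_r$ with $s_{j_k}(q)=x_k$ for every $k$. A cancellation does not change this sum. Hence $c_q$ vanishes unless all its arguments lie in $S(q)$. Directly from the definition,
$$\sum_x c_q(x)=1,\qquad \sum_{\pi}c_q(x_{\pi(1)},\dots,x_{\pi(r)})=\prod_k c_q(x_k), \tag{2}$$
where $\pi$ runs over all permutations.

Let $U_k$ be small disjoint neighborhoods of the $x_k$, and let $q$ be sufficiently close to $q_0$. Then $s_j(q)\in U_k$ exactly when $s_j(q_0)=x_k$. Therefore
$$c_{q_0}(x_1,\dots,x_r)=\sum_{x'_k\in U_k}c_q(x_1',\dots,x_r'). \tag{3}$$
For a configuration $T=\{\alpha_1,\dots,\alpha_r\}$, it follows that
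$$c(\alpha_1,\dots,\alpha_r):=c_q(x_{\alpha_1}(q),\dots,x_{\alpha_r}(q))$$
is locally constant on $R_T$, hence constant.

Consider a move $\alpha_k\to\alpha_k'$. Apply (3) at a point $q_0\in R_{T\setminus\{\alpha_k\}}$ in the relative interior of the common facet, approaching from both sides. If the facet is not a fold, we get $c(\dots\alpha_k\dots)=c(\dots\alpha_k'\dots)$. If it is a fold, one side gives $c(\dots\alpha_k\dots)+c(\dots\alpha_k'\dots)$ and the other gives $0$. In both cases the integer
$$\mu(\alpha_1,\dots,\alpha_r)=\epsilon_{\alpha_1}\cdots\epsilon_{\alpha_r}\,c(\alpha_1,\dots,\alpha_r)$$
is unchanged by the move.

All one-element configurations are connected by moves, so $\mu(\alpha)$ is a constant $\gamma$. The first identity in (2) gives $\gamma\deg M=1$. The second shows that the sum of $\mu$ over all orderings of $T$ is $\gamma^r=\pm1$. The monodromy group acts freely on these orderings, and $\mu$ is constant on its orbits. So its order divides $1$. ∎

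Applied to the word of Proposition 7, this proof gives $c(\alpha)\ne0$. So every solution in the interior of an orthant is the output of a run, and by closedness so is every solution. A cascade that solves a non-degenerate LCP therefore reproduces its entire solution set.

### 3.2 Scalar equations

The converse direction begins with a universal scalar equation. For $y\in[-1,1]^N$, put $y_0=-1$ and $y_{N+1}=1$. Call $j\in\{0,\dots,N\}$ *valid* at $y$ if $y_jy_{j+1}\le0$. The points
$$\langle y,j\rangle=(y,\ |y_1|+\dots+|y_j|),\qquad j\text{ valid at }y,$$
form a polyhedron $Z_N$. The coincidences among them are generated by $\langle y,i-1\rangle=\langle y,i\rangle$ for $y_i=0$.

**Lemma 10.** *The projection $Z_N\to[-1,1]^N$ is resolvable.*

*Proof.* Call a polyhedron mapping to $[-1,1]^N$ *good* if the pullback of $Z_N$ to it is resolvable.

For $\sigma\in\{\pm1\}^N$, with $\sigma_0=-1$ and $\sigma_{N+1}=1$, put
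$$Q_\sigma=\{y:\sigma_iy_i\ge0\text{ for all }i\},\qquad D(\sigma)=\{i\ge1:\sigma_i\ne\sigma_{i+1}\}.$$
Order these cubes by $\sum_{i\in D(\sigma)}2^i$. If $i$ is the largest index at which $\sigma$ and $\sigma'$ differ, then $\sigma'$ precedes $\sigma$ exactly when $i\in D(\sigma)$. Hence $Q_\sigma$ meets the union $B$ of the earlier cubes in the union of its facets $F_i=Q_\sigma\cap\{y_i=0\}$, $i\in D(\sigma)$. Assuming that $B$ is good, we show that $B\cup Q_\sigma$ is good.

Let $B_k$ be obtained by gluing $Q_\sigma$ to $B$ only along the facets $F_i$ with $i\in D(\sigma)$ and $i\ge k$. Any $j$ with $\sigma_j\ne\sigma_{j+1}$ gives a section $y\mapsto\langle y,j\rangle$ over $Q_\sigma$. So the disjoint union $B_{N+1}$ is good. Since $B_1=B\cup Q_\sigma$, it suffices to pass from $B_{k+1}$ to $B_k$ for $k\in D(\sigma)$.

Define a retraction $\rho:Q_\sigma\to F_k$ by replacing $y_k$ with $0$ and, if $k\ge2$, replacing $y_{k-1}$ with $\sigma_{k-1}\max(|y_{k-1}|,|y_k|)$. Apply Lemma 4 to $B_k$, with $X_0=B$, $X_1=Q_\sigma$ and
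$$u=|y_k|,\qquad v=\min\big(\{1\}\cup\{|y_i|:i\in D(\sigma),\ i>k\}\big).$$
Map the resulting pleat $E$ to $B_{k+1}$ as follows:

| sheet | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| image of $y$ | $y\in B$ | $y\in Q_\sigma$ | $\rho y\in Q_\sigma$ | $\rho y\in B$ |

If $u=0$, then $\rho y=y$. If $v=0$, then $y$ and $\rho y$ lie on a facet that is already glued in $B_{k+1}$. So the map respects (1). Pulling back a tower over $B_{k+1}$, we obtain a tower over $E$ and a PL map from it to $Z_N$. Its values lie over $y$ above sheets 0 and 1, and over $\rho y$ above sheets 2 and 3.

Above sheets 2 and 3, we correct these values by
$$\langle\rho y,j\rangle\mapsto\langle y,j'\rangle,\qquad j'=\begin{cases}k,&j=k-1,\\ j,&\text{otherwise.}\end{cases}$$
The index $k$ is valid on all of $Q_\sigma$. The other indices remain valid, because $y_i$ is a nonnegative multiple of $(\rho y)_i$ for $i\ne k$.

The correction also respects the coincidences caused by $(\rho y)_i=0$. For $i=k$, both indices are sent to $k$. For $i=k-1$, we have $y_{k-1}=y_k=0$, so $\langle y,k-2\rangle=\langle y,k\rangle$. For any other $i$, we have $y_i=0$.

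Finally, sheets 2 and 3 meet sheets 0 and 1 only where $u=0$, and there the correction is the identity. Hence $B_k$ is good. ∎

**Proposition 11.** *Let $Z\subset X\times\mathbb R$ be a polyhedron with finite fibers over a polyhedron $X$. Suppose that the complement of $Z$ carries a locally constant function $\epsilon(x,t)\in\{\pm1\}$ equal to $\operatorname{sgn}t$ for large $|t|$. Then $Z\to X$ is resolvable.*

*Proof.* For large $R$, the function $g=\epsilon\,\delta_Z$ is PL on $X\times[-R,R]$. It is negative at $t=-R$ and positive at $t=R$. Scale it so that $|g|\le1$, and triangulate so that it is affine on simplices.

Each simplex that projects injectively to $X$ is the graph of a function, which we extend to a PL function $X\to[-R,R]$. Sorting these functions pointwise gives PL functions
$$-R=t_0\le t_1\le\dots\le t_{N+1}=R$$
such that $g(x,\cdot)$ is affine on each interval $[t_j(x),t_{j+1}(x)]$. Put $y_j(x)=g(x,t_j(x))$ for $1\le j\le N$.

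If $j$ is valid at $y(x)$, then $g(x,\cdot)$ has a zero in the $j$-th interval. It is unique because the fibers of $Z$ are finite. Its graph is a polyhedron, so it is PL in $x$. If $y_i(x)=0$, the indices $i-1$ and $i$ give the same zero. Thus the pullback of $Z_N$ along $y$ maps to $Z$ over $X$, and Lemma 10 applies. ∎

### 3.3 From words to cascades

We record the choices made by successive pleats with formal brackets. Let $Y_0=\mathbb R^n$ and
$$Y_{d+1}=Y_d\sqcup\{(a,b,c)\in Y_d^3:a\ne b,\ b\ne c\}.$$
The *bracket of level $d+1$* is the map $Y_d^3\to Y_{d+1}$ given by
$$[a,a,c]=c,\qquad[a,c,c]=a,$$
and by the new element $(a,b,c)$ in all other cases. Starting from a subset $S\subseteq\mathbb R^n$ instead gives $Y_d(S)\subseteq Y_d$.

A *term* is an expression built from variables in $\mathbb R^n$ by brackets, each of higher level than the brackets inside it. We regard it as a function of its variables.

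**Lemma 12.** *Let $J\subseteq\{1,\dots,L-1\}$ and $D_i=\{\xi\in(\mathbb R^n)^L:\xi_i=\xi_{i+1}\}$. Let $G_i$, $i\in J$, be terms with $G_i=G_j$ on $D_i\cap D_j$. Then some term $F$ equals $G_i$ on $D_i$ for every $i\in J$.*

*Proof.* Let $\rho_i$ overwrite $\xi_{i+1}$ with $\xi_i$. Start with $F=\xi_1$. For $i\in J$ in increasing order, replace $F$ by
$$[F,\ F\circ\rho_i,\ G_i\circ\rho_i],$$
using a sufficiently high level. On $D_i$ the first two entries agree, so the new value is $G_i$. For an earlier index $j$, the map $\rho_i$ sends $D_j$ into $D_j\cap D_i$. So on $D_j$ the last two entries agree, and the value is unchanged. ∎

Call a map $\tau:X\to Y_d$ *PL* if $X$ is covered by finitely many subpolyhedra, on each of which $\tau$ is a term of level at most $d$ evaluated at PL maps. Given a PL map $q:X\to\mathbb R^n$, call $\tau$ *admissible* if $\tau(x)\in Y_d(S(q(x)))$ for every $x$. Polyhedra mapping to $X$ inherit $q$ by composition.

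Two brackets are equal exactly when their entries agree, or both reduce by the rules above to the same element. A bracket lies in $Y_{d+1}(S)$ exactly when all its entries lie in $Y_d(S)$, or it reduces to an element of $Y_d(S)$. These conditions involve no negations. By induction on $d$, two PL maps therefore agree on a subpolyhedron, and a PL map is admissible on a closed set.

**Proposition 13.** *If $\tau:X\to Y_{d+1}$ is PL and admissible, there are a resolvable map $E\to X$ and an admissible PL map $E\to Y_d$. Consequently, $M$ is solvable by pleats if, for some $d$, there is a PL map $\Sigma\to Y_d$ that is admissible for the inclusion $\Sigma\subset\mathbb R^n$.*

*Proof.* The second assertion follows from the first by iteration and Lemma 5.

To prove the first, let $X_0=\tau^{-1}(Y_d)$. Outside this subpolyhedron, $\tau=[a,b,c]$ for unique $a,b,c\in Y_d$. We would like to use $a,b,c$ as the sheets of one pleat. However, they may have several limits at a point of $X_0$, and these must first be separated.

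*Step 1: cutting.* Triangulate $X$ so that $X_0$ is a subcomplex and $\tau$ is given by a single term on each simplex. Take one copy of every closed simplex not contained in $X_0$. Whenever one such simplex is a face of another, glue the two copies accordingly. We obtain a polyhedron $V$, made of cells, and a map $p:V\to X$.

By the closedness properties above, $a,b,c$ extend to admissible PL maps $V\to Y_d$. Moreover:

> $(\ast)$ The map $p$ is injective on each cell, $\tau\circ p=[a,b,c]$, and every point outside $\tau^{-1}(Y_d)$ has exactly one preimage.

Put $A=\{a=b\}$ and $B=\{b=c\}$, so that $A\cup B=p^{-1}(X_0)$.

*Step 2: adding a coordinate to $p$.* Let $u,v\ge0$ be any PL functions on $V$ with zero sets $A$ and $B$, respectively. Put $V'=\{u\le v\}$ and
$$X'=(X_0\times\{0\})\ \cup\ (p,-v)(V)\ \cup\ (p,u-v)(V')\ \cup\ (p,0)(V')\ \subset X\times\mathbb R .$$
For $(x,t)\notin X'$, let $\epsilon(x,t)$ be the sign of

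- $t$, if $x\in X_0$;
- $t+v(y)$, if $x=p(y)$ with $u(y)\ge v(y)$;
- $t\,(t+v(y))\,(t+v(y)-u(y))$, if $x=p(y)$ with $y\in V'$.

These rules agree on their overlaps, and each is continuous on a relatively closed set. By Proposition 11, the projection $X'\to X$ is resolvable.

Define $\tau':X'\to Y_{d+1}$ to be $\tau(x)$ on the first two pieces of $X'$, and $c(y)$ on the last two. This is consistent. Over $X_0$, any $y\in V'$ lies in $A$, so that $c(y)=\tau(x)$. Elsewhere $y$ is unique and $u,v>0$, so the second piece does not meet the last two.

The map $\tau'$ is PL and admissible. Property $(\ast)$ holds for $X'$, $\tau'$ and $p'=(p,-v)$, with the same $V,a,b,c$. Thus, after a resolvable change of base, we may append $-v$ to $p$. Exchanging the roles of $(a,u)$ and $(c,v)$, we may likewise append $-u$.

*Step 3: separating.* Fix $u$ and $v$. Apply Step 2 successively to append $-u$, $-v$ and, for every cell $\Delta$,
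$$-u-\min(u,\delta_\Delta),\qquad -v-\min(v,\delta_\Delta).$$
Suppose that $y\neq y'$ have the same image under the original $p$, and let $\Delta$ be a cell containing $y'$. Then $y\notin\Delta$. If $y\notin B$, one of the functions $v$ and $v+\min(v,\delta_\Delta)$ distinguishes $y$ from $y'$. The same holds for $A$ and $u$.

Denote the final data again by $X,X_0,\tau,p$. Now $p$ identifies distinct points only if both lie in $A\cap B$, where $u=v=0$ and $a=b=c=\tau\circ p$. Therefore $u,v,a,b,c$ descend to $X_1=p(V)$.

Apply Lemma 4, and put $\tau,a,b,c$ on sheets $0,1,2,3$, respectively. These maps respect (1). They define an admissible PL map from the pleat to $Y_d$. ∎

**Theorem 14.** *A real square matrix is solvable by pleats if, and only if, it has a PL solution word.*

*Proof.* Necessity is Proposition 7. For sufficiency, we construct terms $\Phi_L(\xi_1,\dots,\xi_L)$, for odd $L$, whose values are unchanged by cancellations.

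Put $\Phi_1=\xi_1$. For $L\geq3$, let $G_i$ be $\Phi_{L-2}$ applied to the list with entries $i,i+1$ deleted. On $D_i\cap D_{i+1}$ the two shortened lists coincide. On $D_i\cap D_j$ with $j>i+1$, both $G_i$ and $G_j$ reduce to the same value of $\Phi_{L-4}$. Lemma 12 now gives $\Phi_L$.

If $(s_1,\dots,s_L)$ is a PL solution word, then $\Phi_L(s_1,\dots,s_L)$ is PL and admissible on $\Sigma$. Apply Proposition 13. ∎

### 3.4 The monodromy criterion

**Theorem 15.** *A generic matrix is solvable by pleats if, and only if, it has odd degree and trivial monodromy.*

*Proof.* Necessity follows from Propositions 7 and 9. We prove sufficiency in three steps.

*Step 1: collision graphs.* Define a graph $\Gamma_T$ on each configuration $T$. Join $a,b\in T$ if some sequence of moves of $T$ takes them to neighbors whose common facet meets the set $R$ of the remaining members. Moves carry these graphs to one another.

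A sequence of moves of $T$ restricts to a sequence of moves of any subset. This has two consequences.

1. An edge of $\Gamma_T$ contained in $T'\subseteq T$ is an edge of $\Gamma_{T'}$.
2. Let $\{a,b\}$ be an edge and $a\in T'\subseteq T\setminus\{b\}$. Then some sequence of moves of $T'$ sends $a$ to $b$ and returns the other members to their places. Indeed, follow the defining sequence, move across the common facet, and follow the sequence backward.

By the second property, tokens can slide along edges of $\Gamma_T$ to unoccupied vertices. A cycle, or a vertex of degree at least three, would allow two tokens to exchange places. This contradicts trivial monodromy. So $\Gamma_T$ is a disjoint union of paths.

*Step 2: terms.* For every configuration $T$ of odd size, we construct a term $W_T$ in variables $\xi_a$, $a\in T$, with two properties.

- (W1) If a sequence of moves takes $T$ to $T'$, the induced renaming of variables takes $W_T$ to $W_{T'}$.
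- (W2) If $\{a,b\}$ is an edge of $\Gamma_T$, then $W_T=W_{T\setminus\{a,b\}}$ whenever $\xi_a=\xi_b$.

Put $W_{\{a\}}=\xi_a$, and proceed by induction on the size. Choose one configuration $T$ in each class under moves. Order it so that all edges join consecutive members.

The conditions (W2) are pairwise compatible. For disjoint edges $e,e'$, both prescribe $W_{T\setminus(e\cup e')}$, by the first property of Step 1. For edges $\{a,b\}$ and $\{b,c\}$, slide $a$ to $b$ and then to $c$. This takes $T\setminus\{b,c\}$ to $T\setminus\{a,b\}$. By (W1), the two prescribed terms agree when $\xi_a=\xi_c$.

Lemma 12 gives $W_T$. Transport it by moves to the rest of its class. This is unambiguous because the monodromy is trivial, and it preserves (W2).

*Step 3: an admissible map.* The hyperplanes spanned by the facets cut $\mathbb R^n$ into open chambers. For a chamber $C$, the configuration $T_C=\{\alpha:C\subset K_\alpha\}$ has odd size, since the degree is odd. Put
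$$\tau(q)=W_{T_C}\big((x_\alpha(q))_{\alpha\in T_C}\big),\qquad q\in\overline C .$$

Let $C,C'$ be adjacent chambers. By genericity, the hyperplane between them is spanned by a single facet, shared by neighbors $\alpha,\alpha'$. The linear maps $x_\alpha$ and $x_{\alpha'}$ agree on this hyperplane. A relative interior point of the common wall lies on the boundary of no other cone. So there are three possibilities:

- $T_C=T_{C'}$;
- the two configurations differ by the move $\alpha\leftrightarrow\alpha'$;
- the facet is a fold, and one configuration is obtained from the other by deleting the edge $\{\alpha,\alpha'\}$.

By (W1) and (W2), the two definitions of $\tau$ agree on the wall. Any two chambers whose closures contain $q$ are connected through walls containing $q$. Hence $\tau$ is well defined. It is PL and admissible on $\Sigma$, so Proposition 13 applies. ∎

**Corollary 16.** *Let $M$ be generic. Each of the following implies that $M$ is solvable by pleats.*

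1. *The degree is odd, and some continuous $h:\mathbb R^n\to\mathbb R$ is injective on every $S(q)$.*
2. *The degree is odd, and $M=P+ab^\top$, where $P$ has positive principal minors.*
3. *$n=2$, and $S(q)\neq\emptyset$ for every $q$.*
4. *$f_M=\varphi\circ f_N\circ\psi$ for homeomorphisms $\varphi,\psi$ and a matrix $N$ that is solvable by pleats.*

*Proof.* In case 1, moves preserve the order of the values of $h$, so the monodromy is trivial.

In case 2, take $h=b^\top z$. Two solutions with the same value of $h$ solve the same LCP with matrix $P$, which has a unique solution.

In case 3, take $h=x_1$, which is injective on $S(q)$ because $M_{12}\neq0$. The four cones have angles less than $\pi$, so $|\deg M|\le1$. If the degree were zero, the cones of each sign would cover the plane. That requires three cones of each sign.

In case 4, a solution word $(s_j)$ for $N$ gives the solution word $(\psi^{-1}\circ s_j\circ\varphi^{-1})$ for $M$. Apply Proposition 9 and Theorem 15. ∎

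By case 3, admitting all generic, everywhere solvable planar LCPs as blocks does not enlarge the class of solvable problems. By case 4, solvability by pleats is an invariant of LCP equivalence among generic matrices.

### 3.5 Classification in dimension three

**Theorem 17.** *Let $M\in\mathbb R^{3\times3}$ be generic and of odd degree, with adjugate $A$. If*
$$M_{ij}A_{ij}>0\qquad\text{for all } i\ne j, \tag{4}$$
*then $M$ has nontrivial monodromy and is not solvable by pleats. Otherwise $M$ is solvable by pleats.*

*Proof.* For each $i$, let $j<k$ be the other two indices. Define $d^i\in\mathbb R^3$ by
$$d^i_i=0,\qquad d^i_j=M_{ik},\qquad d^i_k=-M_{ij},$$
and put $e^i=Md^i$. Direct computation gives
$$e^i_i=0,\qquad d^i_je^i_j=-M_{ik}A_{ik},\qquad d^i_ke^i_k=-M_{ij}A_{ij}. \tag{5}$$

Suppose that (4) fails in row $i$. Two solutions with the same $q$ and the same $x_i$ satisfy $z-z'=\lambda d^i$ and $w-w'=\lambda e^i$ for some $\lambda$. Complementarity gives $(z-z')_l(w-w')_l\le0$ for every $l$. One of the products in (5) is positive, so $\lambda=0$. Case 1 of Corollary 16 applies with $h=x_i$.

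Now assume (4). Put $\eta_i=\operatorname{sgn}(d^i_jd^i_k)$. For a sign vector $\sigma$, let $\alpha(\sigma)=\{l:\sigma_l=1\}$.

Suppose that $\sigma_j\sigma_k=\eta_i$. Choose $d=\pm d^i$ with signs $\sigma_j,\sigma_k$ in positions $j,k$, and put $e=Md$. By (5), the point
$$e^+-Md^+=e^--Md^-$$
lies in the relative interiors of the $i$-th facets of both $K_{\alpha(\sigma)}$ and $K_{\alpha(-\sigma)}$. These facets span different planes. So each meets the interiors of both cones that share the other. Hence $\{\alpha(\sigma),\alpha(-\sigma)\}$ is a configuration, and two moves reverse the sign $\sigma_i$.

If $\eta_1\eta_2\eta_3=-1$, start from $\sigma=(-\eta_2,\eta_1,1)$. We can then reverse $\sigma_1$, $\sigma_2$ and $\sigma_3$ in turn. This exchanges the two members, so the monodromy is nontrivial.

It remains to exclude $\eta_1\eta_2\eta_3=1$. In that case put $D=\operatorname{diag}(\eta)$. After changing the signs of some pairs $(d^i,e^i)$, the matrices
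$$U=D\,[\,d^1\ d^2\ d^3\,],\qquad U'=-D\,[\,e^1\ e^2\ e^3\,]$$
have zero diagonal and positive off-diagonal entries. Every $3\times3$ matrix with this sign pattern has positive determinant.

Since $U'=(-DMD)U$, the matrix with rows $\alpha$ taken from $U'$ and the others from $U$ has determinant $\det(-M_{\alpha\alpha})\det U$. Thus all principal minors of $-M$ are positive. Such a matrix admits $y>0$ with $-M^\top y>0$ (Cottle et al., 2009, Section 3.3). For $q=-y$ and any $z\ge0$, we then have $y^\top(Mz+q)<0$. So $S(q)$ is empty and $\deg M=0$, a contradiction. ∎

**Example 18.** The pleat describes two units that inhibit each other, so that one can suppress the other. Consider two versions with three units,
$$W=\begin{bmatrix}1&2&2\\2&1&2\\2&2&1\end{bmatrix},\qquad W'=\begin{bmatrix}1&2&5\\2&1&2\\5&2&1\end{bmatrix}.$$
Both are generic, and their corresponding principal minors have the same signs. Both have degree one, since $z=0$ is the only solution for $q>0$.

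The adjugate of $W'$ has $A_{13}=-1$, so $W'$ is solvable by pleats. The adjugate of $W$ has all off-diagonal entries equal to $2$, so $W$ is not. Explicitly, the following six moves exchange two solutions of $W$, where $13$ stands for $\{1,3\}$ and so on:
$$(2,13)\to(12,13)\to(12,3)\to(1,3)\to(1,23)\to(13,23)\to(13,2).$$

Hence no cascade of two-way competitions solves the three-way one. By the comment after Proposition 7, this remains true with arbitrary continuous interconnections. It also holds for every matrix close to $W$, since the hypotheses of Theorem 17 and condition (4) are open.

The obstruction passes to every non-degenerate matrix that has $W$, or a matrix close to it, as a principal submatrix. Indeed, the moves persist when the remaining coordinates of $q$ are taken large.

## 4. Discussion and future directions

For generic matrices, we have shown that parity and monodromy are the only obstacles to solving an LCP by a cascade of pleats. For arbitrary matrices, the obstacle is the absence of a PL solution word. The construction is finite, but we have made no attempt to minimize the number of blocks.

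Three questions remain open. We do not know whether Theorem 15 extends to all non-degenerate matrices. In dimension three, every solvable generic problem has a scalar output that separates its solutions, and we do not know whether this persists in higher dimensions. Finally, one can admit $W$ as an additional block and ask for the next obstruction.
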